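# Tuning Parameter Selection in High-Dimensional Penalized Likelihood with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Tang (2013) proved that the generalized information criterion (GIC) tunes penalized generalized linear models consistently when the design is fixed, the responses are independent, and the complexity penalty $a_n$ dominates $\log p$. We allow each covariate vector to depend arbitrarily on the earlier data, and we determine the range of consistent penalties with exact constants at both ends. For $s$ true covariates, restricted eigenvalue $\nu$ and strong signals, the range begins at
$$\psi_n=\min_{\gamma>0}\,(1+\gamma/\nu)\{s\log(1+1/\gamma)+2\log p\}.$$
Outside the range, GIC fails for a sequential Gaussian design with finitely many batches. For linear and logistic regression, consistency requires no growth condition on $p$, on the size of the candidate models, or on the design entries. The smallest coefficient need only be of order $\{(s+\log p)/n\}^{1/2}$, and no selection method can improve this order. Under a mild growth condition, the term involving $s$ in $\psi_n$ disappears for fixed designs, and for most coefficient vectors under any given sampling rule.

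## 1 Introduction

In many high-dimensional studies the covariates depend on earlier responses. Autoregressions contain lagged outcomes, sequential trials assign treatments in the light of interim results, and online experiments choose the next design point from past rewards. Sparse models for such data are commonly fitted by penalized likelihood over a range of tuning parameters, after which one fit must be chosen.

A standard device is the generalized information criterion (Nishii, 1984), which adds $a_n$ times the model size to the deviance. Fan and Tang (2013) studied it for generalized linear models with exponentially many covariates. Their main theorem says that GIC finds the true model on the path if $a_n$ dominates a power of $\log p$ and the smallest nonzero coefficient is large enough. With candidate models of size at most $K$, their conditions force
$$n\beta_{\min}^2\gg \max\{sa_n,\ K\sqrt{n\log p}\}.$$
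For non-Gaussian responses, $K$ is also limited to a small power of $n$.

Sharper results exist for independent observations. Chen and Chen (2012) and Luo and Chen (2013) proved consistency of the extended BIC, whose penalty is about $2\log p$, for slowly growing models. Kim, Kwon and Choi (2012) and Kim and Jeon (2016) treated general classes of errors and losses. Pokarowski et al. (2022) obtained weak signal conditions for GIC after Lasso screening. Their penalty for generalized linear models is of order $\log p+s$, with the constant 2 inflated by a ratio of variance to curvature. Lee, Chae and Martin (2024) proved Bayesian selection consistency when $s^3\log p=o(n)$.

For dependent data, Pötscher (1989) treated information criteria in stochastic regression of fixed dimension, building on Lai and Wei (1982). Ing (2020) treated high-dimensional linear models whose sample covariances concentrate. Lattimore (2023) and Lin et al. (2023) showed that adaptive sampling can make the error in a single coefficient grow with the number of the others. To our knowledge, the penalties that make GIC consistent under general adaptive sampling in high dimensions have not been identified.

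This paper identifies them. Theorem 3 replaces the two order conditions of Fan and Tang by one condition that is sufficient for all adaptive designs and, apart from its boundary, necessary. The term $s$ in $\psi_n$ is therefore unavoidable. In particular, their recommended penalty $(\log\log n)\log p$ can fail however strong the signal is. Corollary 2 gives a replacement that does not require $s$ to be known. Theorem 4 shows when the extra term can be dropped, and Theorem 5 shows that our signal condition has the optimal order among all selection methods.

The upper bound uses the method of mixtures (de la Peña, Klass and Lai, 2004; Abbasi-Yadkori, Pál and Szepesvári, 2011). We combine it with a curvature bound as in Kakade and Ng (2005) and with fractional likelihoods as in Barron and Cover (1991). The main new step is a batched design that attains the resulting bound exactly. Averaging over the parameter to neutralize a sequential design, as in Theorem 4, goes back to Woodroofe (1989).

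Section 2 sets up the problem. Section 3 studies the proxy of GIC, and Section 4 states the main result. Section 5 contrasts typical and least favorable designs. The technical conditions are in Section 6, and the proofs are in the Appendix.

## 2 Adaptive Generalized Linear Regression and Tuning Parameter Selection

Let $(\mathcal F_i)$ be a filtration. For $i\le n$, the covariate vector $x_i\in\mathbb R^p$ is $\mathcal F_{i-1}$-measurable and the response $Y_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_{i-1}$, the response has density
$$\exp\{y\,x_i^T\beta_0-b(x_i^T\beta_0)\}$$
with respect to a fixed measure, where $b$ is finite on $\mathbb R$. We call this an *adaptive design*. Fixed designs are a special case. Data-dependent stopping is covered by setting the remaining $x_i$ to zero.

Write $X=(x_1,\dots,x_n)^T$, $\Sigma=X^TX/n$ and
$$\ell_n(\beta)=\sum_{i=1}^n\{Y_ix_i^T\beta-b(x_i^T\beta)\}.$$
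The true model $\alpha_0=\operatorname{supp}(\beta_0)$ is nonrandom and has size $s\ge1$. The values of its coefficients may be $\mathcal F_0$-measurable. Throughout, $p\to\infty$ and $s\le K$.

We choose the unit of the response so that $\rho\le b''\le1$ near a closed interval $I$, which may be $\mathbb R$. Put $\mathcal B=\{\beta:x_i^T\beta\in I\text{ for all }i\}$. A *path* is any data-dependent family of fits $\hat\beta^\lambda\in\mathcal B$ whose supports $\alpha_\lambda$ have size at most $K$. The leading example consists of local or global maximizers of $\ell_n(\beta)-n\sum_jp_\lambda(|\beta_j|)$. Up to a term free of $\lambda$,
$$\mathrm{GIC}_{a_n}(\lambda)=n^{-1}\{-2\ell_n(\hat\beta^\lambda)+a_n|\alpha_\lambda|\},\qquad a_n>0.$$

The proxy $\mathrm{GIC}^*_{a_n}(\alpha)$ of Fan and Tang uses the maximum likelihood fit on the model $\alpha$ instead. Let $\ell_n^*$ be the supremum of $\ell_n$ over vectors supported in $\alpha_0$. For a model $\alpha$, put
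$$T=\alpha\setminus\alpha_0,\quad D=\alpha_0\setminus\alpha,\quad R=\alpha\cap\alpha_0,\qquad m=|T|,\quad d=|D|.$$
We call $(m,d)$ the *type* of $\alpha$.

The difficulty of the problem is described by a constant $\nu\in(0,1]$ and a sequence $\Delta_n>0$. The true columns of $X$ have mean squared norm at most $n$, and for sparse $u$,
$$\rho\,u^T\Sigma u\ge\nu\|u_{\alpha_0}\|^2,\qquad \nu n\min_{j\in\alpha_0}\beta_{0j}^2\ge\Delta_n. \tag{2.1}$$
The precise requirements are Conditions 1–3 in Section 6.

Our negative results concern the *Gaussian setting*. This means that $b(\theta)=\theta^2/2$, $I=\mathbb R$, $\rho=1$, $\nu<1$, and
$$s\to\infty,\qquad 2s\le K\le p,\qquad K\log p=o(n).$$

## 3 Asymptotic Properties of the Proxy GIC under Adaptive Sampling

### 3.1 A Bound for All Wrong Models

For $0<c<1$ and $0\le t\le1$, define
$$h(c)=\int_0^1\frac{dx}{cx+(1-c)\nu}=\frac1c\log\Big(1+\frac{c}{(1-c)\nu}\Big),\qquad F_m(c)=s\,h(c)+\frac{2m\log p}{c},$$
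$$H_{m,d}(t,c)=\frac{1-t}{1+t}F_m(c)-(1-t^2)(1-c)\,d\Delta_n .$$
Let $\mathcal T_0=[0,1]$ and $\mathcal T_m=\{0\}$ for $m\ge1$, and put
$$\Phi_n(m,d)=\inf_{t\in\mathcal T_m,\ 0<c<1}H_{m,d}(t,c).$$
For $m\ge1$ this is simply $\inf_c\{F_m(c)-(1-c)d\Delta_n\}$. Errors will be measured on the scale
$$U_n(m,d)=(m+d)(s+\log p)+d\Delta_n .$$

**Theorem 1.** *Assume Conditions 1 and 2, and fix $\delta>0$. With probability tending to one,*
$$2\{\ell_n(\beta)-\ell_n^*\}\le\Phi_n(m,d)+\delta\,U_n(m,d)$$
*for all $\beta\in\mathcal B$ whose support has size at most $K$ and type $(m,d)\ne(0,0)$.*

Underfitted and overfitted models are thus covered by one inequality. Its proof does not expand any maximum likelihood estimator, which is why the usual growth conditions are absent.

### 3.2 Attaining the Bound

**Theorem 2.** *In the Gaussian setting, fix $(m,d)\ne(0,0)$ and $\delta>0$, and let every true coefficient equal $\{\Delta_n/(\nu n)\}^{1/2}$. Every subsequence has a further subsequence along which the following holds. There are adaptive designs satisfying Conditions 1 and 2 for which, with probability tending to one, some model $\alpha$ of type $(m,d)$ has*
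$$2\Big\{\max_{\operatorname{supp}(\beta)\subset\alpha}\ell_n(\beta)-\ell_n^*\Big\}\ge\Phi_n(m,d)-\delta\,U_n(m,d).$$

These designs have sparse eigenvalues bounded above and below by constants, which may depend on $\delta$ and on the subsequence. They work in batches. After each batch, the direction of its score is never sampled again, so the noise in that direction is not averaged out. The last batch ties the accumulated noise to the covariates that are added or deleted.

## 4 The Exact Range for Consistent Tuning with GIC

Define
$$\Gamma_n=\sup_{(m,d)\neq(0,0)}\frac{\Phi_n(m,d)-a_n(m-d)}{a_n(m+d)},$$
where $m$ and $d$ range over the nonnegative integers. The following is our main result.

**Theorem 3.**

*(a) Assume Conditions 1–3. If $\limsup\Gamma_n<0$, then*
$$P\Big\{\inf_{\lambda:\ \alpha_\lambda\ne\alpha_0}\mathrm{GIC}_{a_n}(\lambda)>\mathrm{GIC}_{a_n}(\lambda_0)\Big\}\to1. \tag{4.1}$$

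*(b) In the Gaussian setting, suppose that $\limsup\Gamma_n>0$. Then along a subsequence there are coefficients and adaptive designs satisfying Conditions 1 and 2 for which*
$$P\Big\{\min_{|\alpha|\le K}\mathrm{GIC}^*_{a_n}(\alpha)<\mathrm{GIC}^*_{a_n}(\alpha_0)\Big\}\to1 .$$

In case (b), (4.1) fails for the path of all refitted models, which satisfies Condition 3. GIC also selects a wrong model on the $\ell_0$-penalized path restricted to size $K$, because that path contains the minimizer of the proxy. By part (a), the same path contains the true model as soon as some other penalty level satisfies the condition.

The basic quantity is $\psi_n=\Phi_n(1,0)$. Substituting $\gamma=\nu(1-c)/c$ gives the formula in the abstract. Since $h\ge1$, and by taking $c=1/2$,
$$s+2\log p\le\psi_n\le2s\log(1+1/\nu)+4\log p. \tag{4.2}$$
The condition on $\Gamma_n$ is explicit in the main regimes.

**Corollary 1.** *In cases (a) and (b), $\limsup\xi_n<1$ implies $\limsup\Gamma_n<0$, and $\limsup\xi_n>1$ implies $\limsup\Gamma_n>0$.*

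*(a) $s=o(\log p)$ and $\displaystyle\xi_n=\frac{2\log p}{a_n}+\frac{a_n}{\Delta_n}$.*

*(b) $\Delta_n/\psi_n\to\infty$ and $\displaystyle\xi_n=\max\Big\{\frac{\psi_n}{a_n},\frac{a_n}{\Delta_n}\Big\}$.*

*Moreover, $\limsup\Gamma_n<0$ whenever $a_n=2\psi_n$ and $\Delta_n\ge11\psi_n$.*

For strong signals, the consistent range therefore runs from $\psi_n$ to $\Delta_n$. When $s=o(\log p)$, the signal threshold for GIC is $\Delta_n=8\log p$, reached at $a_n=4\log p$. In that regime the constant in $2\log p$ does not depend on $\rho$ or $\nu$.

The threshold $\psi_n$ involves the unknown $s$. A convex complexity penalty removes this dependence.

**Corollary 2.** *Replace $a_n|\alpha_\lambda|$ in GIC by*
$$(\log\log n)\,|\alpha_\lambda|\,(\log p+|\alpha_\lambda|).$$
*Assume Conditions 1–3 with $a_n=(\log\log n)(\log p+2s)$, and let $\Delta_n/a_n\to\infty$. Then (4.1) holds for the modified criterion.*

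By contrast, Corollary 1(b) and (4.2) show that $a_n=(\log\log n)\log p$ fails for some adaptive design once $s\ge2(\log\log n)\log p$.

## 5 Typical and Least Favorable Designs

### 5.1 Fixed Designs and Typical Coefficients

The designs of Theorem 2 are built for one value of $\beta_0$. The next result shows that no sampling rule can be that harmful for most values. A *sampling rule* specifies the conditional law of each $x_i$ given the earlier covariates and responses. It is the same for all $\beta_0$ and need not be known.

**Theorem 4.** *Assume Conditions 1–4, and suppose that one of the following holds.*

*(i) The design and $\beta_0$ are nonrandom.*

*(ii) The covariates follow an arbitrary sampling rule. The coefficients $\beta_{0j}$, $j\in\alpha_0$, are drawn beforehand, independently from $N(\bar\beta_j,\sigma_n^2)$, where the $\bar\beta_j$ are arbitrary and $n\sigma_n^2/(1+s/\log p)\to\infty$.*

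*Then (4.1) holds provided that*
$$\limsup\Big\{\frac{2\log p}{a_n}+\frac{a_n}{\Delta_n}\Big(1+\frac{\log s}{\log p}\Big)\Big\}<1. \tag{5.1}$$

In case (ii), probabilities include the draw of $\beta_0$. Case (i) is included to show that the theorem of Fan and Tang is covered whenever $a_n/\log p\to\infty$, with their eigenvalue condition taken at order $K+s$. We do not claim the smaller order $\sqrt{\log p}$ that they state for bounded responses.

### 5.2 A Lower Bound for All Methods

**Theorem 5.** *In the Gaussian setting, fix $\epsilon\in(0,1)$ and suppose that*
$$\Delta_n\le\max\{(4-\epsilon)(1-\nu)s,\ (\nu/4)\log p\}.$$
*There is a family of pairs of $s$-sparse coefficients and adaptive designs, satisfying Conditions 1 and 2 uniformly, over which every estimator $\hat\alpha$ based on the covariates and responses has*
$$\sup P(\hat\alpha\ne\alpha_0)\ge1/2-o(1).$$

By (4.2) and the last part of Corollary 1, GIC attains the optimal order of signal strength. We do not determine the optimal constant among all methods.

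## 6 Technical Conditions and Intermediate Results

Let $B_n\in(0,\infty]$ be nonrandom.

**Condition 1.** There are constants $r,\rho>0$ and a closed interval $I\ni0$ such that $\rho\le b''\le1$ within distance $r$ of $I$. In addition, either $b''\le1$ on $\mathbb R$ or $KB_n^2\log n=o(n)$.

**Condition 2.** For a constant $c_1>0$, the following hold on an event $\mathcal E_n$ whose probability tends to one.

- $\beta_0\in\mathcal B$ and $\max_{ij}|x_{ij}|\le B_n$.
- $\sum_{j\in\alpha_0}\Sigma_{jj}\le s$ and $\max_j\Sigma_{jj}\le1/c_1$.
- The inequalities (2.1) and $u^T\Sigma u\ge c_1\|u\|^2$ hold for all $u$ supported in $\alpha_0\cup\alpha$ with $|\alpha|\le K$.

**Condition 3.** There is a possibly random $\lambda_0$ such that $P(\alpha_{\lambda_0}=\alpha_0)\to1$ and $\ell_n^*-\ell_n(\hat\beta^{\lambda_0})=o_p(a_n)$.

**Condition 4** (used only in Theorem 4). Either $b$ is quadratic and $I=\mathbb R$, or $b'''$ is bounded within distance $r$ of $I$ and $K^3B_n^2\log p=o(n)$.

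Gaussian and logistic models satisfy the first alternative in Condition 1, so Theorem 3 allows $B_n=\infty$ for them. Poisson regression uses the second alternative. For logistic and Poisson models, $I$ is bounded.

For standardized columns, a lower eigenvalue bound $c_1$ of order $K+s$ gives the requirements on $\Sigma$ with $\nu=\rho c_1$. The constant $\nu$ concerns only the true coordinates and may be much larger. Condition 3 is what Fan and Tang obtain from their Condition 4 and Proposition 1. Our Condition 4 follows from their smoothness and growth assumptions.

Put
$$\mathcal L(u)=\ell_n(\beta_0+u/\sqrt n)-\ell_n(\beta_0),\qquad \mathcal L^*=\ell_n^*-\ell_n(\beta_0),\qquad Q(u)=\rho\,u^T\Sigma u.$$
Successive conditioning gives $\mathbb E e^{\mathcal L(u)}=1$ for nonrandom $u$. If the linear predictors of $\beta_0$ and $\beta_0+u/\sqrt n$ lie within distance $r$ of $I$, strong concavity gives
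$$2\mathcal L(wu)\ge2w\mathcal L(u)+w(1-w)Q(u),\qquad0\le w\le1. \tag{6.1}$$

**Proposition 1.** *Assume Conditions 1 and 2. To each $\alpha$ with $|\alpha|\le K$, assign nonrandom numbers $\gamma,\eta$ in a fixed compact subset of $(0,\infty)$. With probability tending to one, for all such $\alpha$ and all $u$ supported in $\alpha_0\cup\alpha$ with $\beta_0+u/\sqrt n\in\mathcal B$,*
$$2\mathcal L(u)\le\gamma\|u_R\|^2+\eta\|u_{D\cup T}\|^2+s\log(1+1/\gamma)+2m\log p+r_\alpha .$$
*Here $r_\alpha=2d\log s+C(m+d)+3\sqrt{\log p}$, and $C$ depends only on $c_1$ and the compact set.*

Since $p\to\infty$, we have $r_\alpha=o\{(m+d)(s+\log p)\}$ uniformly over $\alpha\ne\alpha_0$.

## 7 Appendix

### 7.1 Lemmas

The letter $C$ denotes a constant that may change from line to line, and $\mathrm{Id}$ denotes an identity matrix.

**Lemma 1.** *Under Conditions 1 and 2, the following holds on $\mathcal E_n$ for large $n$. Let $V$ be a $p\times k$ matrix whose nonzero rows lie in $\alpha_0\cup\alpha$, where $|\alpha|\le K$. Let $q$ be a concave quadratic function on $\mathbb R^k$ with Hessian $-A_q$, and let $\Pi=\bigotimes_{j\le k}N(0,1/\gamma_j)$. Put $f(z)=\mathcal L(Vz)+q(z)$. If the linear predictors of $\beta_0+Vz/\sqrt n$ lie within distance $r/2$ of $I$, then*
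$$2f(z)\le2\log\int e^f\,d\Pi+\sum_j\gamma_jz_j^2+\sum_j\log\Big(1+\frac{(V^T\Sigma V+A_q)_{jj}}{\gamma_j}\Big)+2\log2 .$$

*Proof.* Put $\tilde f(z)=f(z)-\sum_j\gamma_jz_j^2/2$ and $A=V^T\Sigma V+A_q+\operatorname{diag}(\gamma_j)$. Let $\mathcal S=\mathbb R^k$ if $b''\le1$ everywhere. Otherwise let
$$\mathcal S=\{y:\max_i|x_i^TVy|\le r\sqrt n/2\}.$$
For $y\in\mathcal S$,
$$\tilde f(z+y)\ge\tilde f(z)+y^T\nabla\tilde f(z)-y^TAy/2 .$$
Exponentiate and integrate over the symmetric set $\mathcal S$. Since $\cosh\ge1$,
$$\int e^fd\Pi\ge e^{\tilde f(z)}\Big(\frac{\prod_j\gamma_j}{\det A}\Big)^{1/2}N(0,A^{-1})(\mathcal S).$$

Under $N(0,A^{-1})$, the variance of $x_i^TVy/\sqrt n$ is
$$\sup_{y\neq0}\frac{(x_i^TVy)^2}{n\,y^TAy}\le\frac{2KB_n^2}{c_1n}.$$
Condition 1 and a union bound over $i$ thus give $N(0,A^{-1})(\mathcal S)\ge1/2$. Hadamard's inequality $\det A\le\prod_jA_{jj}$ completes the proof. ∎

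**Lemma 2.** *Let $M_\alpha\ge0$ be random variables with $\mathbb EM_\alpha\le1$. With probability tending to one, $\log M_\alpha\le m\log p+d\log s+\sqrt{\log p}$ for all $\alpha$.*

*Proof.* By Markov's inequality, the failure probability is at most
$$e^{-\sqrt{\log p}}\sum_{m,d}\binom pm\binom sdp^{-m}s^{-d}\le e^{2-\sqrt{\log p}}. \qquad∎$$

**Lemma 3.** *Let $S$ be symmetric with $\|S\|\le C$, and let $e$ be a unit vector with $e^TSe\ge2\epsilon>0$. If $G\ge C+\epsilon+C^2/\epsilon$, then $S+G(\mathrm{Id}-ee^T)\succeq\epsilon\,\mathrm{Id}$.*

*Proof.* At $xe+w$ with $w\perp e$, the quadratic form is at least
$$2\epsilon x^2-2C|x|\,\|w\|+(G-C)\|w\|^2\ge\epsilon(x^2+\|w\|^2). \qquad∎$$

We also use two published results.

The first is the minimax theorem of Sion (1958). Let a real continuous function be convex in one argument, on a compact convex set, and concave in the other, on a convex set. Then the minimum and the supremum may be interchanged.

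The second is from Davidson and Szarek (2001). The singular values of an $n_1\times k$ standard Gaussian matrix, $k\le n_1$, lie within $\sqrt k+x$ of $\sqrt{n_1}$ with probability at least $1-2e^{-x^2/2}$. A union bound gives the following consequence.

**(G)** If $K\log p=o(n_1)$, the normalized Gram matrices of all sets of at most $2K$ columns of an $n_1\times p$ standard Gaussian matrix are uniformly $\mathrm{Id}+o_p(1)$ in operator norm.

### 7.2 Proof of Proposition 1

Let $\Pi_\alpha$ be the centered Gaussian product measure on the coordinates $\alpha_0\cup\alpha$, with precision $\gamma$ on $R$ and $\eta$ on $D\cup T$. By Fubini's theorem, $M_\alpha=\int e^{\mathcal L}d\Pi_\alpha$ has mean one. Apply Lemma 2, and then Lemma 1 with $q=0$ and $V$ the coordinate embedding.

Jensen's inequality and Condition 2 give
$$\sum_{j\in R}\log(1+\Sigma_{jj}/\gamma)\le s\log(1+1/\gamma).$$
Each of the other $m+d$ coordinates contributes at most $\log\{1+1/(c_1\eta)\}$. ∎

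### 7.3 Proof of Theorem 1

Fix $\epsilon\in(0,1/2)$. Write $o_\epsilon(1)$ for quantities that depend only on $(\epsilon,\nu)$ and tend to zero with $\epsilon$. Abbreviate $H=H_{m,d}$, $F=F_m$ and $U=U_n(m,d)$. We use three elementary facts: $cF(c)$ is increasing, $h$ extends continuously to $0$, and $\sup_{c\le1-\epsilon}h(c)=O(\log(1/\epsilon))$.

*Step 1: choice of $(t,c)$.* We claim that for each type there are nonrandom $t\in\mathcal T_m$ and $c\in[\epsilon,1-\epsilon]$ with
$$(1+t)c\le1,\qquad H(t,c)\le\Phi_n(m,d)+o_\epsilon(1)U. \tag{7.1}$$

Start from a pair within $\epsilon U$ of the infimum. Suppose that $c>c_t:=1/(1+t)$, which can happen only when $m=0$. If $H(t,c)\ge0$, replace the pair by $(1,1/2)$, where $H=0$. Otherwise $F(c)<(1+t)^2(1-c)d\Delta_n$. Since $(1+t)(1-c)\le1$, we get
$$F(c_t)-F(c)\le(c-c_t)(1+t)F(c)\le(c-c_t)(1+t)^2d\Delta_n.$$
Hence $H(t,c_t)\le H(t,c)$, and we replace $c$ by $c_t$.

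If now $c<\epsilon$, raising it to $\epsilon$ increases $H$ by at most $o_\epsilon(1)s+\epsilon d\Delta_n$. If $c>1-\epsilon$, lowering it to $1-\epsilon$ increases $H$ by at most $\epsilon F(1-\epsilon)\le o_\epsilon(1)U$. Both changes preserve $(1+t)c\le1$. This proves (7.1).

*Step 2: the likelihood bound.* Put
$$w=(1+t)c,\quad\bar w=(1+t)(1-c),\quad\gamma=(1-\epsilon)\nu\,\bar w/w,\quad\eta=\epsilon\rho c_1\bar w/w.$$
Work on $\mathcal E_n$ and on the event of Proposition 1. Let $\beta\in\mathcal B$ have support $\alpha$, and set $v=\sqrt n(\beta-\beta_0)$. Because $v_D=-\sqrt n\beta_{0,D}$, Condition 2 gives
$$Q(v)\ge(1-\epsilon)(\nu\|v_R\|^2+d\Delta_n)+\epsilon\rho c_1\|v\|^2. \tag{7.2}$$

Let $g=s\log(1+1/\gamma)+2m\log p+r_\alpha$. Proposition 1 at $u=wv$ and (6.1) yield
$$2\mathcal L(v)\le g/w+w\gamma\|v_R\|^2+w\eta\|v\|^2-(1-w)Q(v).$$
The vector $tv$ is supported in $\alpha_0$, so $\mathcal L^*\ge\mathcal L(tv)$. Using (6.1) again, then $1-w+t=\bar w$ and (7.2), we obtain
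$$2\{\mathcal L(v)-\mathcal L^*\}\le(1-t)\{2\mathcal L(v)-tQ(v)\}\le(1-t)\{g/w-(1-\epsilon)\bar w\,d\Delta_n\}.$$

Concavity of the logarithm gives $\log(1+1/\gamma)\le c\,h(c)/(1-\epsilon)$. The right side above is therefore at most $H(t,c)+o_\epsilon(1)U+r_\alpha/\epsilon$. Apply (7.1), choose $\epsilon$ small, and let $n\to\infty$. ∎

### 7.4 Proof of Theorem 2

Write $U=U_n(m,d)$ and pass to a subsequence along which
$$(s,\log p,d\Delta_n)/U\to(\sigma,\omega,y).$$
Let $H_\infty$ and $\Phi_\infty$ be defined as $H_{m,d}$ and $\Phi_n(m,d)$, with these limits in place of $(s,\log p,d\Delta_n)$. An infimum of linear functions is upper semicontinuous, so $\limsup\Phi_n(m,d)/U\le\Phi_\infty$.

*Step 1: a finite-dimensional problem.* Let $L$ be a power of two with $1-1/L>\nu$. Write vectors in $\mathbb R^{L-1}\times\mathbb R^d\times\mathbb R^m$ as $v=(v_1,v_2,v_3)$, and define
$$M=\operatorname{diag}\Big(\frac1L,\dots,\frac{L-1}L;\ 0_d;\ 1_m\Big),\qquad\zeta=\big(\sqrt{\sigma/L}\,1_{L-1};\ 0_d;\ \sqrt{2\omega}\,1_m\big).$$
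Let $J$ be the projection onto the first two blocks. If $d\ge1$, fix $v_2=-\sqrt{y/(d\nu)}\,1_d$. In all cases $\nu v^TJv=\nu\|v_1\|^2+y$.

On the convex set
$$\mathcal C=\{(v,\tau):\tau\ge v^TMv,\ \tau\ge\nu v^TJv\},$$
consider $g_t(v,\tau)=2(1-t)\zeta^Tv-(1-t^2)\tau$. It is convex in $t$ and affine in $(v,\tau)$. Apply Sion's theorem in $t$. Then write the smallest admissible $\tau$ as
$$\max_{0\le c\le1}\{c\,v^TMv+(1-c)\nu v^TJv\},$$
apply Sion's theorem in $c$, and maximize the resulting quadratic in $(v_1,v_3)$. This gives
$$\sup_{\mathcal C}\min_{t\in\mathcal T_m}g_t=\min_{t\in\mathcal T_m,\ 0\le c\le1}\Big[\frac{1-t}{1+t}\Big\{\sigma h_L(c)+\frac{2m\omega}c\Big\}-(1-t^2)(1-c)y\Big], \tag{7.3}$$
where $0/0=0$ and
$$h_L(c)=\frac1L\sum_{l=1}^{L-1}\frac1{cl/L+(1-c)\nu}.$$

As $L$ runs through the powers of two, these Riemann sums increase to $h(c)$. The bracket in (7.3) is lower semicontinuous on a compact set. It increases to $H_\infty(t,c)$, interpreted at $c=0,1$ as a limit in $c$. Its minimum therefore increases to $\Phi_\infty$.

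We can thus fix $L$ and $(v,\tau)\in\mathcal C$ with $\min_tg_t>\Phi_\infty-\delta/3$. After a small perturbation, both constraints are strict, $v_1\ne0$, and $v_3\ne0$ if $m\ge1$.

When $m=0$ we may also assume that $0\le\zeta^Tv\le\tau$. If $\zeta^Tv<0$, changing the sign of $v_1$ does not decrease any $g_t$. If $\zeta^Tv>\tau$, raising $\tau$ to $\zeta^Tv$ makes $\min_tg_t=0$, which is its largest possible value. Consequently
$$2\zeta^Tv-\tau-\mathbf 1_{\{m=0\}}\frac{(\zeta^Tv)^2}{\tau}>\Phi_\infty-\frac\delta3. \tag{7.4}$$

*Step 2: the final Gram matrix.* Put $e=v/\|v\|$ and
$$S=\frac{\tau-v^TMv}{\|v\|^2}\,ee^T+G(\mathrm{Id}-ee^T),\qquad A=M+S.$$
Then $S\succeq0$ and $v^TAv=\tau>\nu v^TJv$. By Lemma 3, $A-\nu J$ is positive definite for large $G$.

Let $A_0$ and $\zeta_0$ be the restrictions of $A$ and $\zeta$ to the first two blocks. If $m\ge1$, then $A_0\succeq G(\|v_3\|^2/\|v\|^2)\,\mathrm{Id}$, so $A_0^{-1}\to0$ as $G\to\infty$. If $m=0$, block inversion gives $A_0^{-1}=A^{-1}\to vv^T/\tau$. By (7.4), we can fix $G$ so that
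$$A-\nu J\succ0,\qquad2\zeta^Tv-v^TAv-\zeta_0^TA_0^{-1}\zeta_0>\Phi_\infty-\delta/2. \tag{7.5}$$

*Step 3: the design.* Fix $D\subset\alpha_0$ of size $d$, and let $R=\alpha_0\setminus D$. Put $Z=X^T(Y-X\beta_0)/\sqrt n$, so that
$$2\mathcal L(u)=2Z^Tu-u^T\Sigma u.$$
We use $L+1$ batches of $n_1=\lfloor n/(L+1)\rfloor$ rows and set any remaining rows to zero. A batch can contribute to $\Sigma$ any positive semidefinite matrix of rank at most $n_1$ that is determined by the past. Given the past, its contribution to $Z$ is then centered Gaussian with that covariance.

In batch $0$, the columns in $\alpha_0$ are zero and all other entries are independent $N(0,n/n_1)$. Given the errors of this batch, the scores of the $p-s\ge p/2$ irrelevant columns are independent centered Gaussians with common variance $1+o_p(1)$. Let $T$ index the $m$ largest. Each of these equals $\{1+o_p(1)\}\sqrt{2\log p}$.

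For $l=1,\dots,L-1$, batch $l$ contributes $P_l/L$ to $\Sigma$. Here $P_l$ is the projection onto the orthogonal complement of $z_1,\dots,z_{l-1}$ in $\mathbb R^R$, and $z_k$ is the contribution of batch $k$ to $Z$. The vectors $z_l$ are orthogonal, and $L\|z_l\|^2\sim\chi^2_{s-d-l+1}$. The total contribution of these batches to $\Sigma$ has eigenvalue $l/L$ on $z_l$. It has eigenvalue $1-1/L$ on the orthogonal complement of all the $z_l$ in $\mathbb R^R$.

Let $\mathcal V$ be the space with orthonormal basis $z_l/\|z_l\|$, $l<L$, followed by the coordinate vectors of $D$ and of $T$. Batch $L$ contributes the matrix that equals $S$ in this basis and vanishes on $\mathcal V^\perp$. Its contribution to $Z$ lies in $\mathcal V$ and is $O_p(1)$.

*Step 4: verification.* Let $u$ be supported in $\alpha_0\cup\alpha$ with $|\alpha|\le K$. Decompose it orthogonally as $u_{\mathcal V}+u'+u''$, where $u'\in\mathbb R^R$ and $u''$ is supported outside $\alpha_0\cup T$. By (G), uniformly in $u$,
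$$u^T\Sigma u=u_{\mathcal V}^TAu_{\mathcal V}+(1-1/L)\|u'\|^2+\|u''\|^2+o_p(1)\|u\|^2. \tag{7.6}$$
With (7.5), this gives all eigenvalue and diagonal bounds in Condition 2 for some $c_1>0$. Since $s\to\infty$, we also have $\sum_{j\in\alpha_0}\Sigma_{jj}\le(1-1/L)s+\operatorname{tr}S\le s$ for large $n$.

In the chosen basis, the projection of $Z/\sqrt U$ onto $\mathcal V$ converges in probability to $\zeta$. The vector $Z_{\alpha_0}$ lies in $\mathcal V\cap\mathbb R^{\alpha_0}$. This subspace is invariant under $\Sigma_{\alpha_0\alpha_0}$, which acts on it as $A_0$. Hence
$$2\mathcal L^*/U\to\zeta_0^TA_0^{-1}\zeta_0\quad\text{in probability}.$$

Let $u\in\mathcal V$ have coordinates $(\sqrt Uv_1,\,-\sqrt n\beta_{0,D},\,\sqrt Uv_3)$. Then $\beta_0+u/\sqrt n$ is supported in $R\cup T$, a model of type $(m,d)$. The coordinates of $u/\sqrt U$ converge to $v$, so (7.6) gives
$$2\mathcal L(u)/U\to2\zeta^Tv-v^TAv\quad\text{in probability}.$$
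The theorem follows from (7.5). ∎

### 7.5 Proof of Theorem 3

Let $c^*\in(0,1)$ minimize $F_1$. For $x\in(0,1]$, take $t=0$ and $c=xc^*$. Since $cF_1(c)$ is increasing and $F_m\le\max(m,1)F_1$,
$$\Phi_n(m,d)\le\max(m,1)\,\psi_n/x-(1-x)\,d\Delta_n. \tag{7.7}$$

(a) Suppose that $\Gamma_n\le-\epsilon$ with $\epsilon\in(0,1)$. The type $(1,0)$ gives $\psi_n\le(1-\epsilon)a_n$, so $s+\log p\le a_n$ by (4.2).

Replace $\Delta_n$ by $\min\{\Delta_n,6a_n/\epsilon\}$, which preserves Condition 2. If this changes $\Delta_n$, then (7.7) with $x=1-\epsilon/2$ gives
$$\Phi_n(m,d)\le\max(m,1)(1-\epsilon/2)a_n-3da_n.$$
In either case, $\Gamma_n\le-\epsilon/2$ after the replacement, and $U_n(m,d)\le(1+6/\epsilon)a_n(m+d)$.

Apply Theorem 1 with $\delta$ small. With probability tending to one, every $\beta\in\mathcal B$ with a wrong support of size at most $K$ satisfies
$$2\{\ell_n(\beta)-\ell_n^*\}\le a_n(m-d)-\frac\epsilon8\,a_n(m+d). \tag{7.8}$$
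Since $|\alpha|-s=m-d$, Condition 3 now gives
$$n\{\mathrm{GIC}_{a_n}(\lambda)-\mathrm{GIC}_{a_n}(\lambda_0)\}\ge\epsilon a_n/8-o_p(a_n)$$
uniformly over $\lambda$ with $\alpha_\lambda\ne\alpha_0$.

(b) For some $\epsilon\in(0,1)$ and along a subsequence, there are types with
$$\Phi_n(m,d)-a_n(m-d)\ge\epsilon a_n(m+d).$$
We first reduce to bounded types. If $m=0$, the inequality $\Phi_n(0,d)\le d\,\Phi_n(0,1)$ lets us take $d=1$. If $m\ge1$ and $m+d>3/\epsilon$, put
$$x=\frac3{\epsilon(m+d)}<1,\qquad m'=\lceil xm\rceil,\qquad d'=\lfloor xd\rfloor.$$
Comparing the functions under the infimum gives $\Phi_n(m',d')\ge x\Phi_n(m,d)$. Hence $\Phi_n(m',d')-a_n(m'-d')\ge3a_n-2a_n$. Along a further subsequence, therefore, one fixed type satisfies
$$\Phi_n(m,d)-a_n(m-d)\ge\epsilon a_n .$$

If $a_n\le\psi_n/2$ infinitely often, use the type $(1,0)$ along those $n$. Its margin is at least $\psi_n/2\ge U_n(1,0)/2$. Otherwise $s+\log p\le2a_n$ eventually, and
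$$-da_n\le\Phi_n(m,d)\le F_m(1/2)-d\Delta_n/2$$
shows that $U_n(m,d)=O(a_n)$.

In both cases the margin is at least $\epsilon'U_n(m,d)$ for a constant $\epsilon'>0$. Apply Theorem 2 with $\delta=\epsilon'/2$. The resulting model has size at most $s+m\le K$ for large $n$. ∎

### 7.6 Proofs of Corollaries 1 and 2

*Corollary 1(a).* Suppose that $\xi_n\le1-\epsilon$. Take $t=0$ and $c=2\log p/a_n+\epsilon/2$. Then
$$sh(c)=o(a_n),\qquad 2\log p/c\le(1-\epsilon/2)a_n,\qquad(1-c)\Delta_n\ge(1+\epsilon/2)a_n,$$
so $\limsup\Gamma_n<0$.

Conversely, suppose that along a subsequence $2\log p/a_n\to A$ and $a_n/\Delta_n\to B$, with $A+B>1$. If $A>1$, use $\Phi_n(1,0)\ge2\log p$. If $B>1$, use $\Phi_n(0,1)\ge-\Delta_n$. Otherwise $A,B\in(0,1]$. For $m,d\ge1$, the arithmetic–geometric mean inequality then gives
$$\liminf\frac{\Phi_n(m,d)-a_n(m-d)}{a_n}\ge\frac{d(A+B-1)}B-\Big(\sqrt m-\sqrt{dA/B}\Big)^2.$$
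This is positive when $m/d$ is close to $A/B$.

*Corollary 1(b).* Suppose that $\xi_n\le1-\epsilon$. The product of $\psi_n/a_n$ and $a_n/\Delta_n$ tends to zero, so their sum is at most $1-\epsilon+o(1)$. Use (7.7) with $x=\psi_n/a_n+\epsilon/3$ and $\max(m,1)\le m+d$. For large $n$,
$$\psi_n/x\le(1-\epsilon/3)a_n,\qquad(1-x)\Delta_n-\psi_n/x\ge(1+\epsilon/2)a_n.$$
Hence $\limsup\Gamma_n<0$. The converse follows from the types $(1,0)$ and $(0,1)$.

The last assertion of Corollary 1 follows from (7.7) with $x=2/3$.

*Corollary 2.* The function $k\mapsto(\log\log n)k(\log p+k)$ is convex and has slope $a_n$ at $k=s$. Its increment from $s$ to $|\alpha|$ is thus at least $a_n(|\alpha|-s)$. Apply Theorem 3(a), Corollary 1(b) and (4.2). ∎

### 7.7 Proof of Theorem 4

We argue along subsequences. If $a_n/(s+\log p)\to\infty$, Corollary 1(b) applies. We may therefore assume that $a_n=O(s+\log p)$.

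Replacing $\Delta_n$ by $\min\{\Delta_n,Ca_n\}$ with $C$ large preserves (5.1). So we may also assume that $\Delta_n=O(a_n)$ and that the expression in (5.1) is at most $1-\epsilon$. It suffices to prove (7.8).

Let $v=\sqrt n(\beta-\beta_0)$. If $2\mathcal L(v)<-d\Delta_n$, then (7.8) is immediate from $\mathcal L^*\ge0$ and $\Delta_n\ge(1+\epsilon)a_n$. Assume the contrary from now on. All bounds below are uniform in $\beta$ and hold with probability tending to one.

*Step 1: localization.* Apply Proposition 1 with $\gamma=\eta=\rho c_1/2$ at $u=v/2$, and use (6.1). This gives
$$\mathcal L(v)\le C\{s+(m+d+1)\log p\}-Q(v)/8. \tag{7.9}$$
Hence $Q(v)\le CW^2$, where $W^2=s+(m+d)a_n$.

In case (i), let $\beta^\circ=\beta_0$. In case (ii), let $\beta^\circ$ maximize $\ell_n$ over the vectors in $\mathcal B$ supported in $\alpha_0$. Inequality (7.9) with $\alpha=\alpha_0$ shows that $\|X(\beta^\circ-\beta_0)\|\le CW$.

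*Step 2: removing the retained covariates.* Let $\Omega=\operatorname{diag}\{b''(x_i^T\beta^\circ)\}$. Let $P_R$ be the projection onto $\mathbb R^R$ that is orthogonal with respect to $X^T\Omega X$, and set $P_R=0$ if it is undefined. Then
$$v^\perp:=v-P_Rv=V_\alpha v_{D\cup T}$$
for a matrix $V_\alpha$. This matrix is nonrandom in case (i) and is a function of the data alone in case (ii).

The vectors $v^\perp$ and $v$ agree on $D\cup T$, so $Q(v^\perp)\ge d\Delta_n$. Because $\rho\,\mathrm{Id}\preceq\Omega\preceq\mathrm{Id}$, the diagonal entries of $V_\alpha^T\Sigma V_\alpha$ are at most $1/(\rho c_1)$.

Put $g=XP_Rv/\sqrt n$ and $k=Xv^\perp/\sqrt n$. Then $g^T\Omega k=0$ and $\|g\|,\|k\|\le CW$. Moreover,
$$\mathcal L(v)-\mathcal L(P_Rv)-\mathcal L(v^\perp)=-\sum_ig_ik_i\int_0^1\!\!\int_0^1\{b''(x_i^T\beta_0+t_1g_i+t_2k_i)-\Omega_{ii}\}\,dt_1dt_2. \tag{7.10}$$
This vanishes when $b$ is quadratic.

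Otherwise, Conditions 2 and 4 give
$$\|g\|_\infty\le CB_n\sqrt{s/n}\,W=o(1),\qquad\|k\|_\infty\le CB_n\sqrt{K/n}\,W=o(1).$$
The bound on $b'''$ and the Cauchy–Schwarz inequality then bound the absolute value of (7.10) by $CB_n\sqrt{s/n}\,W^2\|k\|$. Condition 4 and $a_n=O(s+\log p)$ imply that $B_n^2sW^4/n=o\{(m+d)a_n\}$. Since $\mathcal L(P_Rv)\le\mathcal L^*$, we conclude that
$$\mathcal L(v)-\mathcal L^*\le\mathcal L(v^\perp)+o(1)\{(m+d)a_n+Q(v^\perp)\}. \tag{7.11}$$

*Step 3: a mixture over $m+d$ coordinates.* In case (i), put $q=0$. In case (ii), let $\pi$ be the density of $\theta=\sqrt n\beta_{0,\alpha_0}$, and put
$$q(z)=\log\frac{\pi(\theta+(V_\alpha z)_{\alpha_0})}{\pi(\theta)}.$$
We claim that $\mathbb E\exp\{\mathcal L(V_\alpha z)+q(z)\}=1$ for every nonrandom $z\in\mathbb R^{D\cup T}$. In case (i) this is clear.

In case (ii), the data have density $e^{\ell_n(\beta)}$ under $\beta$, with respect to a measure $\mu$ that does not depend on $\beta$. For fixed data, substitute $\theta'=\theta+(V_\alpha z)_{\alpha_0}$ in the integral over $\theta$. By Fubini's theorem, the expectation becomes
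$$\int\pi(\theta')\int e^{\ell_n((\theta',z_T,0)/\sqrt n)}\,d\mu\,d\theta'=1 .$$

The function $q$ is a concave quadratic, and the diagonal of its Hessian is bounded. Since $\|\theta-\sqrt n\bar\beta\|=O_p(\sigma_n\sqrt{ns})$, the assumption on $\sigma_n$ gives
$$|q(z)|\le\frac{2\|\theta-\sqrt n\bar\beta\|\,\|V_\alpha z\|+\|V_\alpha z\|^2}{2n\sigma_n^2}=o_p(1)\{\log p+Q(V_\alpha z)\}.$$

Take $c=2\log p/a_n+\epsilon/2$. Apply Lemmas 1 and 2 with all precisions equal to $\epsilon\rho c_1/8$, at $z=c\,v_{D\cup T}$. Together with (6.1) and (7.11), this yields
$$2\{\mathcal L(v)-\mathcal L^*\}\le\frac{2m\log p+2d\log s}c-\Big(1-c-\frac\epsilon4\Big)Q(v^\perp)+o_p(1)(m+d)a_n.$$
By the choice of $c$,
$$\frac{2\log p}c\le\Big(1-\frac\epsilon2\Big)a_n,\qquad\frac{2\log s}c\le a_n\frac{\log s}{\log p},\qquad\Big(1-c-\frac\epsilon4\Big)\Delta_n\ge a_n\Big(1+\frac{\log s}{\log p}+\frac\epsilon4\Big).$$
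As $Q(v^\perp)\ge d\Delta_n$, inequality (7.8) follows. ∎

### 7.8 Proof of Theorem 5

Use the scaled parameter $\theta=\sqrt n\beta_0$, and put $\vartheta=\sqrt{\Delta_n/\nu}$. Fix a set $R$ of size $s-1$.

First suppose that $\Delta_n\le(\nu/4)\log p$. This case is the standard Fano argument. By (G), there is a fixed design with standardized columns whose eigenvalues of order $2K$ tend to one. Consider the $p-s+1$ supports $R\cup\{j\}$, with all nonzero coordinates of $\theta$ equal to $\vartheta$. The pairwise Kullback–Leibler divergences are at most $2\vartheta^2\le(\log p)/2$. Fano's inequality gives an error probability of at least $1/2-o(1)$.

Now suppose that $\Delta_n\le(4-\epsilon)(1-\nu)s$. Choose a constant $\omega\in(\nu,1)$ with $4(1-\nu/\omega)>(4-\epsilon)(1-\nu)$, and fix distinct $j,k\notin R$. Draw $\theta_R$ uniformly from the cube $[\vartheta,\vartheta+s^2]^R$. In the coordinates $(R,j,k)$, the parameter is $(\theta_R,\vartheta,0)$ under the first hypothesis and $(\theta_R,0,\vartheta)$ under the second.

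*The design.* We use three batches. The first is as batch $0$ in Section 7.4, applied to the columns outside $R\cup\{j,k\}$. The second is nonrandom and contributes $\omega\,\mathrm{Id}$ on $\mathbb R^R$ to $\Sigma$. Its least squares estimate is $\theta_R+\xi$ with $\xi\sim N(0,\mathrm{Id}/\omega)$. Its residuals are independent of $\xi$ and have a parameter-free law.

Define the *twin* of the true parameter by replacing $\theta_R$ with $\theta_R+2\xi$ and exchanging coordinates $j$ and $k$. Let $v$ be the twin minus the true parameter. Let $\mathcal V$ be spanned by $\xi$ and the coordinate vectors of $j$ and $k$. The third batch contributes $G$ times the projection onto $\mathcal V\cap v^\perp$, and its rows are a fixed function of that projection.

*Condition 2.* On $\mathcal V$, the second batch contributes $M=\operatorname{diag}(\omega,0,0)$. Let $J$ be the projection onto the true coordinates. Then
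$$v^T(M-\nu J)v=4(\omega-\nu)\|\xi\|^2-\Delta_n,\qquad\|v\|^2=4\|\xi\|^2+2\vartheta^2.$$
Since $\|\xi\|^2=\{1+o_p(1)\}s/\omega$, the ratio of these two quantities exceeds a positive constant with probability tending to one, uniformly in $\theta_R$. For a large constant $G$, Lemma 3 and (G) give the eigenvalue bounds. The trace over the true coordinates is at most $\omega s+2G\le s$ for large $n$.

*Indistinguishability.* The map
$$(\theta_R,\xi)\mapsto(\theta_R+2\xi,-\xi)$$
is an involution that preserves the product of Lebesgue measure and the law of $\xi$. Combined with a change of hypothesis, it exchanges the true parameter and its twin. It leaves the second-batch estimate and the third-batch design unchanged. It also leaves the third-batch mean unchanged, because those rows are orthogonal to $v$.

The total variation distance between the two mixture laws of the data is therefore at most
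$$P(\theta_R+2\xi\notin[\vartheta,\vartheta+s^2]^R)\le s\cdot\frac{2\,\mathbb E|\xi_1|}{s^2}\to0.$$
The two hypotheses have different supports, so every estimator has average error probability at least $1/2-o(1)$. ∎
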